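\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\DeclareMathOperator{\C}{C}
\DeclareMathOperator{\amb}{amb}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\alg}[1]{\mathtt{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Probabilistic polynomial time compression and Slepian-Wolf coding without target lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.5cm}

\begin{abstract}
\noindent
The probabilistic polynomial time compressors of Zimand and of Bauwens shorten an $n$-bit string $x$ almost to its Kolmogorov complexity $\C(x)$, provided they are given a good upper bound on it. We remove this input. Our algorithm outputs a header of $O(\log n\cdot\log\frac{\log n}{\eps})$ bits and a body of $n+O(1)$ bits. For every set of at least $\C(x)$ positions in the body, fixed independently of the coin tosses, with probability $1-\eps$ the string $x$ can be computed from the header, the positions, and the bits at these positions. As in the earlier results, decompression is not efficient. The theorem extends to side information, to linear functions of the body, and to additive noise, all fixed in advance. We also obtain a Slepian-Wolf theorem in which the senders know no rates, and the receiver gets the intact headers and a noisy linear combination of the bodies.
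\end{abstract}

\section{Generating almost shortest programs without knowing their length}

Suppose a string $x$ has a short program, but we do not know how short. Can we still compress $x$ in polynomial time? Kolmogorov complexity is not computable, so we cannot know when to stop writing. But we might write a long string from which anyone who knows the right length can cut out a program. Is this possible? And does it matter which bits are kept?

Let $n=|x|$, and let $\C(x|z)$ be the plain Kolmogorov complexity of $x$ given $z$. The known compressors take a target length $k\ge\C(x|z)$ as input. Without seeing $z$, they output in probabilistic polynomial time a string that, with probability $1-\eps$, describes $x$ given $z$. Its length exceeds $k$ by a small overhead. Building on~\cite{BZ14}, Zimand~\cite{Zim17} obtained overhead $O(\log^3\frac n\eps)$. Bauwens~\cite[Theorem~1]{Bau18} gave the bound $O(\log^2\frac n\eps)$. The best published bound that we know is $O(\log k\cdot\log\frac n\eps)$, by Bauwens and Zimand~\cite[Theorem~1.1]{BZ23}.

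We show that a single codeword serves all values of $k$, that it does not matter which $k$ of its bits are kept, and that additional bits correct errors. Strings are viewed as vectors over $\F_2$, and logarithms are binary. For $n\ge1$, $N\ge 2$ and $\eps\in(0,\frac12]$, let
\[
\Delta\;=\;\log n+\log N\cdot\log\frac{\log N}{\eps}.
\]

\begin{theorem}\label{th:main}
There are a probabilistic algorithm $\alg E$ and a deterministic algorithm $\alg D$ with the following properties. On input $\eps$, $N$ and an $n$-bit string $x$, algorithm $\alg E$ runs in time polynomial in $n$, $N$ and $\log\frac1\eps$, uses $O(\Delta)$ random bits, and outputs a {\em header} $h$ of $O(\Delta)$ bits and a {\em body} $p$ of $N$ bits. For every string $z$, every $m\times N$ matrix $A$ of rank $m$ over $\F_2$, and every $e\in\bits^m$ with $\C(x,e|A,z)\le m$,
\[
\Pr\left\{\alg D(h,\,Ap\oplus e,\,A,\,z)=x\right\}\;\ge\;1-\eps .
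\]
For $e=0$, the condition $\C(x|z)\le m$ is also sufficient.
\end{theorem}

\noindent
The compressor knows none of $m$, $A$, $e$ and $z$. These may depend on $x$ in any way, but not on the random bits. The header must arrive intact. Here are three special cases.

\begin{itemize}
\item Let $N=n+O(1)$, so that $\C(x|z)\le N$ for all $z$, and let $A$ select $m$ positions. Then any $\C(x|z)$ bits of the body suffice.
\item If $j$ of the $m$ selected bits are flipped, it suffices that $m\ge \C(x|z)+\log\binom mj+O(\log m)$.
\item If a bound $k\ge\C(x|z)$ is known, let $N=k$ and let $A$ be the identity. This is the setting of the earlier theorems, with overhead $O(\log n+\log k\cdot\log\frac{\log k}{\eps})$. For constant $\eps$ and $k\le n$, the worst case drops from $O(\log^2n)$ to $O(\log n\log\log n)$.
\end{itemize}

\noindent
For a known $k$, a compressor that runs in exponential space achieves overhead $O(\log\frac n\eps)$ \cite[Proposition~1.3]{BZ23}. We do not reach this bound in polynomial time.

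For prefixes, all lengths work simultaneously.

\begin{corollary}\label{cor:prefix}
There is a probabilistic polynomial time algorithm that on input $\eps$ and $x$ only, with $n=|x|\ge2$, outputs a string with the following property. For every $z$, with probability $1-\eps$, a fixed algorithm computes $x$ from $z$ and from any prefix of this string of length at least $\C(x|z)+\delta$. Here $\delta=O(\log n\cdot\log\frac{\log n}\eps)$, and the string is long enough for such prefixes to exist.
\end{corollary}

\subsection{Compressing a string using shared randomness}

If Alice and Bob share a random $N\times n$ matrix $R$, the task is easy. Alice sends $p=Rx$, and Bob receives $v=Ap\oplus e$. He enumerates the pairs $(x',e')$ with $\C(x',e'|A,z)\le m-\log\frac2\eps$ until he finds one with $ARx'\oplus e'=v$. There are fewer than $\eps2^m$ such pairs, and each pair with $x'\ne x$ passes the test with probability $2^{-m}$. So if $(x,e)$ is among them, he finds $x$ with probability $1-\eps$. Without shared randomness, Alice has to put the description of her function into the header, and $R$ is far too long.

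Earlier work gives partial substitutes. If Alice knows $k$, she can first compress $x$ and then apply the universal code of~\cite[Theorem~1.6]{BZ20}, which tolerates additive noise from any set of a prescribed size, with overhead $O(\log^3\frac N\eps)$. This fixes in advance how the $N$ bits are divided between the string and the noise. If she does not know $k$, she can send many independent fingerprints of $x$ with target length $\sqrt n$, and Bob can combine them using the Slepian-Wolf theorem of~\cite{BZ23}. The overhead is then of order at least $\sqrt n$.

The closest notion is a {\em prefix extractor}: a function whose first $k$ output bits form an extractor for entropy $k$, for every $k$. Musatov, Romashchenko and Shen~\cite{MRS11} used nonexplicit ones to reprove Muchnik's theorem~\cite{Muc02} on descriptions for several conditions. Zimand~\cite{Zim17} uses a prefix property of the extractor from~\cite{RRV02}, and~\cite[Theorem~6]{Bau18} states, without proof or reference, that there is a polynomial time prefix extractor with seed length $O(\log^2\frac n\eps)$. Such a function gives Corollary~\ref{cor:prefix} with a larger polylogarithmic $\delta$, but it says nothing about other positions or about noise. We do not use that statement. A stronger one follows from our construction (Corollary~\ref{cor:extractor}).

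\subsection{Overview of the proof}

We follow the two-step plan of~\cite{BZ14,Zim17,Bau18}. First we reduce the complexity of $x$ to $O(\Delta)$, and then a hash value identifies $x$. The new work is in the first step.

We assume that $\eps$ is a power of~$2$. Note that $\log\frac{nN}\eps=O(\Delta)$. Fields of size $2^r$ can be constructed deterministically in time polynomial in $r$~\cite{Sho90}.

\begin{proposition}\label{prop:list}
There is a family of functions $f=f_{n,N,\eps}\colon\bits^n\times\bits^{O(\Delta)}\to\bits^N$, computable in time polynomial in $n$, $N$ and $\log\frac1\eps$, such that for all $x$ and $z$, every $m\times N$ matrix $A$ of rank $m$, and every $e\in\bits^m$, with probability $1-\eps$ over $y$,
\[
\C\big(x\,\big|\,Af(x,y)\oplus e,\,y,A,z\big)\;\le\;\max\{0,\;\C(x,e|A,z)-m\}+O(\Delta).
\]
\end{proposition}

The next statement is essentially~\cite[Proposition~3]{Bau18}.

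\begin{proposition}\label{prop:hash}
There are a probabilistic algorithm $\alg H$ and a deterministic algorithm $\alg R$ such that $\alg H(\eps,b,x)$ has length $O(b+\log\frac n\eps)$, is computed from at most that many random bits in time polynomial in $n$, $b$ and $\log\frac1\eps$, and satisfies $\Pr\{\alg R(\alg H(\eps,b,x),w)=x\}\ge1-\eps$ for every $w$ with $\C(x|w)<b$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We give the compressor one more input, a {\em slack} $a\ge0$. It draws $y$ and outputs
\[
p=f_{n,N,\eps/2}(x,y),\qquad h=\left(n,\,N,\,\eps,\,y,\,\alg H\big(\tfrac{\eps}{2N+2},\,b,\,x\big)\right),
\]
where $b=a+\lceil c\Delta\rceil$ for a large constant $c$. On input $(h,v,A,z)$, algorithm $\alg D$ runs $\alg R$ on the hash value and $w=(v,y,A,z)$. Suppose that
\begin{equation}\label{eq:slack}
\C(x,e|A,z)\le m+a .
\end{equation}
By Proposition~\ref{prop:list}, we have $\C(x|w)<b$ with probability $1-\eps/2$. The coins of $\alg H$ are independent of $w$, so $\alg D$ outputs $x$ with probability $1-\eps$. Since $\C(x,0^m|A,z)\le\C(x|z)+O(1)$, a large constant slack gives both claims.
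\end{proof}

In Section~\ref{sec:SW} we use three features of this proof: the header has $O(a+\Delta)$ bits, algorithm $\alg D$ does not depend on $a$, and $p$ can be computed from $x$ and $h$.

\begin{proof}[Proof of Corollary~\ref{cor:prefix}]
Choose $N=n+O(1)$ such that $\C(x|z)\le N$ for all $x\in\bits^n$ and all $z$. Output a self-delimiting code of $h$, of length $\delta=O(\Delta)$, followed by $p$. Let $A_m$ select the first $m$ bits, let $w_m=(A_mp,y,A_m,z)$, and let $k=\C(x|z)$. With probability $1-\eps/2$ we have $\C(x|w_k)\le O(\Delta)$. In this case, for all $m\ge k$,
\[
\C(x|w_m)\le\C(x|w_k)+O(\log N)<b,
\]
if $c$ is large enough. The hash value fails for one of these at most $N+1$ conditions with probability at most $\eps/2$.
\end{proof}

Let us explain how $f$ works, taking $A$ to be the identity. We start with $p=0$ and follow the amount $L$ of information about $(x,e)$ that is missing from $p\oplus e$. If we can extract from $x$ about $\Omega(L)$ bits that look random given $p\oplus e$, then we stretch them to $N$ bits with a small-bias generator and add the result to $p$. This reduces $L$ by a constant factor. If less information was missing than we thought, the addition may do harm, but at most about as much as the number of extracted bits. So we can repeat the step with geometrically decreasing lengths, on a schedule that does not depend on $x$ or $e$.

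Extracting directly from $x$ would cost about $\log n$ random bits in each of the $O(\log N)$ steps. To save on this, we keep a chain of shrinking buffers and move the missing information towards the smallest one. Each move leaves a small fraction behind, which later moves pick up. The bookkeeping resembles that of the AKS sorting network~\cite{AKS83}.

\subsection{Proof of Proposition~\ref{prop:hash}}

Let $r=b+\lceil\log\frac n\eps\rceil$, and view $x$ as a polynomial of degree less than $n$ over $\F_2$. {\em Algorithm $\alg H$} draws $\zeta\in\F_{2^r}$ and outputs $(n,b,r,\zeta,x(\zeta))$. {\em Algorithm $\alg R$} enumerates the $n$-bit strings $u$ with $\C(u|w)<b$ and outputs the first one with $u(\zeta)=x(\zeta)$. There are fewer than $2^b$ candidates, and each $u\ne x$ passes with probability less than $n2^{-r}\le\eps2^{-b}$. \qed

\subsection{Proof of Proposition~\ref{prop:list}}

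The proposition follows from a combinatorial statement, which we prove in Section~\ref{sec:construction}.

\begin{theorem}\label{th:mixing}
There are a family $g=g_{n,N,\eps}\colon\bits^n\times\bits^{O(\Delta)}\to\bits^N$ and a bound $b=O(\Delta)$, both computable in time polynomial in $n$, $N$ and $\log\frac1\eps$, with the following property. Let $A$ be an $m\times N$ matrix of rank $m$, and let $S\subseteq\bits^n\times\bits^m$ with $1\le|S|\le2^{m+1}$. For a uniform $(x,e)\in S$ and an independent uniform $y$, with probability $1-\eps$,
\begin{equation}\label{eq:class}
\big|\{(x',e')\in S\;:\;Ag(x',y)\oplus e'=Ag(x,y)\oplus e\}\big|\;\le\;2^b .
\end{equation}
\end{theorem}

To pass from most elements of $S$ to all of them, we treat the exceptional elements recursively, a standard device in this area (compare~\cite{MRS11,BZ23}).

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Let $f=g_{n,N,\eps/2}$. Call an element of $S$ {\em poor in $S$} if \eqref{eq:class} fails for more than an $\eps$-fraction of the seeds $y$. By Markov's inequality, at most half of the elements are poor. An element that is poor in a subset of $S$ is also poor in $S$. Hence, from an enumeration of $S$ we obtain an enumeration of its poor elements.

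Write a shortest program for $(x,e)$ given $(A,z)$ as $\omega_0\omega_1$, where $|\omega_0|=\max\{0,\C(x,e|A,z)-m\}$. Let $S_0$ consist of the pairs in $\bits^n\times\bits^m$ that are produced from $(A,z)$ by a program $\omega_0\omega$ with $|\omega|\le m$. Then $(x,e)\in S_0$ and $|S_0|<2^{m+1}$. Let $S_{i+1}$ be the set of poor elements of $S_i$. The set $S_{m+1}$ is empty, so $(x,e)\in S_i\setminus S_{i+1}$ for some $i\le m$.

Given $v=Af(x,y)\oplus e$, $y$, $A$ and $z$, together with $n$, $\eps$, $i$ and $\omega_0$, we can enumerate the pairs $(x',e')\in S_i$ with $Af(x',y)\oplus e'=v$. With probability $1-\eps$ there are at most $2^b$ of them. We describe $x$ by $n$, $\eps$, $i$ and the index of $(x,e)$ in this enumeration, followed by $\omega_0$. This takes $|\omega_0|+O(\Delta)$ bits.
\end{proof}

\subsection{Extracting and adding information}

For random variables $U,V$ with finite range, let $\imath(U|V)$ be the random variable that equals $-\log\Pr\{U=u\mid V=v\}$ when $U=u$ and $V=v$. It is nonnegative, it satisfies $\imath(U,V|Z)=\imath(U|Z)+\imath(V|U,Z)$, and it does not change if a variable independent of $(U,V)$ is added to the condition. We use $\imath$ rather than $\C$ because these rules have no error terms.

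\medskip
We rely on three published results.

\begin{description}
\item[(I)] {\em Incidence theorem} (\cite{BKT04,BGK06}, in the form used in~\cite{Zuc07}). There is a constant $\rho\in(1,\frac32)$ such that if $q=2^r$ with $r$ prime and $M\le q^{1.9}$, then at most $M$ points and at most $M$ lines in $\F_q^2$ have $O(M^\rho)$ incidences.
\item[(II)] {\em Zeros with multiplicities} \cite{DKSS13}. The multiplicities of a nonzero polynomial of degree at most $D$ at the points of $\F_q^j$ sum to at most $Dq^{j-1}$. (The multiplicity at a point is the least order of a Hasse derivative that does not vanish there.)
\item[(III)] {\em Lossless expanders} \cite{GUV09}. For $k\le n$ and $\delta\in(0,\frac12]$ there is a function $\Psi\colon\bits^n\times\bits^d\to\bits^{2k+2d}$ with $d=O(\log\frac n\delta)$, computable in time polynomial in $n+d$, such that $|\Psi(T\times\bits^d)|\ge(1-\delta)2^d|T|$ whenever $|T|\le2^k$.
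\end{description}

We need a condenser whose seed length does not depend on the input length and which works for all entropies. We combine the point-line condenser of Zuckerman~\cite{Zuc07} with the curve merger of Dvir and Wigderson~\cite{DW11}; combinations of this kind go back to Raz~\cite{Raz05}. The first lemma is the analysis of the merger from~\cite{DKSS13}, preceded by a random projection (compare~\cite{EOT10}) so that it applies to small sets. A {\em curve of degree at most $\Lambda$} is a map $\F_q\to\F_q^r$ whose coordinates are polynomials of degree at most $\Lambda$.

\begin{lemma}\label{lem:curves}
Let $\Lambda\ge2$, $\eta\in(0,1]$, $q\ge(2\Lambda/\eta)^9$ and $T\subseteq\F_q^r$. Let $T^*$ be the union of the images of all curves of degree at most $\Lambda$ that map at least $\eta q$ elements into $T$. Then $|T^*|\le q|T|^{9/8}$.
\end{lemma}

\begin{proof}
We may assume that $q^j\le|T^*|<q^{j+1}$ for some $j\ge1$. It suffices to show that $|T|\ge(\frac{\eta q}{2\Lambda})^j$, since this is at least $q^{8j/9}$.

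Under a random linear map $\pi\colon\F_q^r\to\F_q^j$, two independent uniform elements of $T^*$ collide with probability at most $2q^{-j}$. By the Cauchy-Schwarz inequality, some $\pi$ satisfies $|\pi(T^*)|\ge q^j/2$. Fix this $\pi$.

Suppose that $|T|<(\frac{\eta q}{2\Lambda})^j$. For an integer $\nu$, let $D$ be the largest integer smaller than $\nu\eta q/\Lambda$. If $\nu$ is large, then $|T|\binom{2\nu+j-1}{j}<\binom{D+j}{j}$. Hence some nonzero polynomial $P$ in $j$ variables, of degree at most $D$, has multiplicity at least $2\nu$ at every point of $\pi(T)$.

Let $Q$ be a Hasse derivative of $P$ of order less than $\nu$. It has multiplicity at least $\nu$ on $\pi(T)$. If $\gamma$ is one of the curves defining $T^*$, then $Q\circ\pi\circ\gamma$ has degree less than $\nu\eta q$ and at least $\nu\eta q$ zeros counted with multiplicity, so it is the zero polynomial. Thus $P$ has multiplicity at least $\nu$ on $\pi(T^*)$. Now (II) gives $\nu q^j/2\le Dq^{j-1}<\nu q^j/2$, a contradiction.
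\end{proof}

In the next two lemmas, $X\in\bits^\mu$ and $Z$ are arbitrary jointly distributed variables, and $Y$ is a uniform seed independent of them.

\begin{lemma}\label{lem:condenser}
For every $K\ge1$ there are constants $\kappa\in(0,\frac1K]$ and $c$ such that for all integers $t\ge1$ and $\mu\ge ct$ there is a function $\Gamma\colon\bits^\mu\times\bits^{ct}\to\bits^\lambda$, computable in time polynomial in $\mu$, with the following properties. The length $\lambda$ is even, $\kappa\mu\le\lambda\le2\kappa\mu$, and for all $X,Z$, except with probability $2^{-t}\log(2\mu)$,
\[
\imath(\Gamma(X,Y)\,|\,Z,Y)\;\ge\;\min\{0.8\lambda,\;K\kappa\cdot\imath(X|Z)\}-ct .
\]
\end{lemma}

\begin{proof}
Choose $\ell$ such that $(2\rho/3)^\ell\le\frac1{3K}$, and let $\kappa=(2/3)^\ell$ and $\Lambda=2^\ell$. Then $1\le\rho^\ell\le\frac1{3K\kappa}$, and in particular $\kappa\le\frac1K$. The constants in this proof depend on $K$. By taking $c$ large, we may assume that $\mu$ is large.

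\smallskip
{\em Rows.} To split a string, pad it with zeros to length $3r$ for the least possible prime $r$, and read it as $(u_1,u_2,u_3)\in\F_{2^r}^3$. Its two children are the $2r$-bit strings $(u_1,u_2)$ and $(u_3,u_1u_3+u_2)$. They represent a line and a point on it, and together they determine the string. Splitting $x\in\bits^\mu$ recursively to depth $\ell$ gives $\Lambda$ strings, the {\em rows} of $x$. Their common length $\mu'$ is at least $\kappa\mu$, and $\mu'=(\kappa+o(1))\mu$ by the prime number theorem. We claim:
\begin{quote}
$(*)$ If $0\le a\le0.9\mu'$ and $|T_0|\le2^a$, then $O(2^{\rho^\ell a})$ strings $x$ have all their rows in $T_0$.
\end{quote}
Indeed, the strings $i$ levels above the rows have length $\mu^{(i)}=((3/2)^i+o(1))\mu'$. Let $T_{i+1}$ be the set of strings of length $\mu^{(i+1)}$ with both children in $T_i$. If $|T_i|\le M=O(2^{\rho^ia})$, then $M\le2^{0.95\mu^{(i)}}$ for large $\mu$. So (I) applies to $T_i$, viewed both as a set of lines and as a set of points, and gives $|T_{i+1}|=O(M^\rho)$. The claim follows by induction.

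\smallskip
{\em The function.} Let $\eta=2^{-t-1}$, $s=c't$ and $q=2^s$, where $c'$ is a large even constant. Then $q\ge(2\Lambda/\eta)^9$. Pad the rows to length $\lambda=s\lceil\mu'/s\rceil$ and view them as vectors over $\F_q$. If $c$ is large compared to $c'$, then $\lambda\le2\kappa\mu$. Let $\Gamma(x,\cdot)$ be the curve of degree less than $\Lambda$ whose values at $\Lambda$ fixed elements of $\F_q$ are the rows of $x$. Only $s$ bits of the seed are used.

\smallskip
{\em Analysis.} We condition on a value of $Z$ and omit it from the notation. Let $k\in\{1,2,4,\dots\}$ with $k\le\mu$, and let $a_k=\min\{0.8\mu',2K\kappa k\}-3s$. We show that
\begin{equation}\label{eq:threshold}
\Pr\left\{\imath(X)\ge k\ \text{ and }\ \imath(\Gamma(X,Y)|Y)<a_k\right\}\;\le\;2\eta .
\end{equation}
We may assume that $a_k>0$. Let $T$ be the set of all $v$ such that $\Pr\{\Gamma(X,y)=v\}>2^{-a_k}$ for some $y\in\F_q$. Then $|T|\le q2^{a_k}$, and the second event in \eqref{eq:threshold} implies $\Gamma(X,Y)\in T$. Call $x$ {\em trapped} if $\Gamma(x,y)\in T$ for at least $\eta q$ values $y$. The rows of a trapped string lie in $T^*$. By Lemma~\ref{lem:curves}, $|T^*|\le2^a$ for
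\[
a=\tfrac98(a_k+2s)\;\le\;\min\{0.9\mu',\;3K\kappa k-s\}.
\]
By $(*)$ there are $O(2^{k-s})$ trapped strings, and this is at most $\eta2^k$ if $c'$ is large. Hence the probability that $X$ is trapped and $\imath(X)\ge k$ is at most $\eta$. The probability that $X$ is not trapped and $\Gamma(X,Y)\in T$ is also at most $\eta$. This proves~\eqref{eq:threshold}.

Except with probability $2^{-t}\log(2\mu)$, the event in \eqref{eq:threshold} occurs for no $k$. If $\imath(X)<1$, the inequality of the lemma is trivial. Otherwise, use the largest $k\le\min\{\imath(X),\mu\}$. Since $K\kappa\mu\ge0.8\mu'\ge0.8\lambda-s$, we get $a_k\ge\min\{0.8\lambda,K\kappa\,\imath(X)\}-4s$.
\end{proof}

Repeating the condenser, as in~\cite{WZ99}, captures almost all of the information.

\begin{lemma}\label{lem:lossless}
There is a constant $c$ such that for all integers $t\ge1$ and all $\mu\ge ct$ divisible by $8$, there is a function $\Phi\colon\bits^\mu\times\bits^{ct}\to\bits^{\mu/8}$, computable in time polynomial in $\mu$, such that for all $X,Z$, except with probability $c2^{-t}\log(2\mu)$,
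\[
\imath(X|Z)\le\tfrac{\mu}{256}\quad\Longrightarrow\quad\imath(\Phi(X,Y)\,|\,Z,Y)\ge\tfrac{255}{256}\,\imath(X|Z)-ct .
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:condenser} with $K=128$, and let $r=\lceil\frac6{K\kappa}\rceil\le\frac7{K\kappa}$. Concatenate the values $\Gamma_i=\Gamma(X,Y_i)$ for independent seeds $Y_1,\dots,Y_r$. The length is at most $14\mu/K<\mu/8$, and we pad with zeros.

Let $\xi_i=\imath(X|Z,Y_{\le i},\Gamma_{\le i})$. By the chain rule, $\xi_i=\xi_{i-1}-\imath(\Gamma_i|Z,Y_{\le i},\Gamma_{<i})\le\xi_{i-1}$. If $\xi_0\le\mu/256$, then $K\kappa\,\xi_{i-1}\le\kappa\mu/2\le0.8\lambda$ for all $i$. Outside the $r$ exceptional events of Lemma~\ref{lem:condenser}, we then have $\xi_i\le(1-K\kappa)\xi_{i-1}+O(t)$. So $\xi_r\le\exp(-6)\,\xi_0+O(t)\le\xi_0/256+O(t)$. Finally, $\imath(\Phi(X,Y)|Z,Y)=\xi_0-\xi_r$.
\end{proof}

Next we show how to add extracted information to a string. For even $\lambda$, read $u\in\bits^\lambda$ as a pair $(\alpha,\beta)$ of elements of $\F_{2^{\lambda/2}}$, and let $G(u)$ be the first $N$ bits of the sequence $\beta,\alpha\beta,\alpha^2\beta,\dots$ This is a variant of the powering generator of~\cite{AGHP92}. Every nontrivial parity of $G(u)$ has the form $\Tr(\beta P(\alpha))$ for a nonzero polynomial $P$ of degree less than $N$. Its bias equals $\Pr\{P(\alpha)=0\}\le N2^{-\lambda/2}$. By Parseval's identity and the Cauchy-Schwarz inequality, for all $T,T'\subseteq\bits^N$,
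\begin{equation}\label{eq:mixing}
\big|\{(w,u):w\in T,\;w\oplus G(u)\in T'\}\big|\;\le\;2^{\lambda-N}|T||T'|+N2^{\lambda/2}\sqrt{|T||T'|}.
\end{equation}
It is well known that adding an independent small-bias string increases entropy~\cite{GW97,DS05}. We need a version in which the two strings are dependent.

\begin{definition}
Let $V$ be a function on a finite set $S$. Its {\em ambiguity} $\amb(V)$ at an element of $S$ is the logarithm of the number of elements of $S$ with the same value of $V$.
\end{definition}

\noindent
For the uniform distribution on $S$ we have
\begin{equation}\label{eq:amb}
\amb(V)=\log|S|-\imath(V),\qquad \amb(U,V)=\amb(V)-\imath(U|V)\le\amb(V).
\end{equation}

\begin{lemma}\label{lem:xor}
Let $W\in\bits^N$ and $U\in\bits^\lambda$ be functions of a uniform element of a set $S$ with $|S|\le2^{N+1}$, and let $W'=W\oplus G(U)$. For $t\ge1$, except with probability $2^{-t}$,
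\[
\amb(W')\;\le\;\max\{\lambda,\;\amb(W)+\lambda-2\,\imath(U|W)\}+O(t+\log N).
\]
\end{lemma}

\begin{proof}
For integers $0\le i,j\le N+1$, let $T_i$ be the set of values that $W$ takes with probability at least $2^{-i}$, and define $T'_j$ in the same way for $W'$. Let
\[
\phi(i,j)=\max\{\lambda+i+j-N,\;\tfrac12(\lambda+i+j)\}.
\]
By \eqref{eq:mixing}, at most $2N2^{\phi(i,j)}$ values of $(W,U)$ satisfy $W\in T_i$ and $W'\in T'_j$. Those of probability less than $2^{-\phi(i,j)-t'}$ have total probability at most $2N2^{-t'}$. Let $t'=t+\log(2N(N+2)^2)$, take the union bound over all $i,j$, and consider $i=\lceil\imath(W)\rceil$ and $j=\lceil\imath(W')\rceil$. Except with probability $2^{-t}$,
\[
\imath(W)+\imath(U|W)\;\le\;\phi(\imath(W),\imath(W'))+t'+2 .
\]
If the first term in $\phi$ is the larger one, then $\imath(W')\ge N-\lambda-t'-2$. Otherwise, $\imath(W')\ge\imath(W)+2\,\imath(U|W)-\lambda-2t'-4$. In both cases the lemma follows from~\eqref{eq:amb}.
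\end{proof}

\subsection{Proof of Theorem~\ref{th:mixing}}\label{sec:construction}

{\em It suffices to consider the identity matrix.} Given $A$ and $S$, let $\tilde S=\{(x,w):(x,Aw)\in S\}\subseteq\bits^n\times\bits^N$. Then $|\tilde S|=2^{N-m}|S|\le2^{N+1}$, and a uniform element of $\tilde S$ gives a uniform element $(x,Aw)$ of $S$. For a fixed $y$, consider the count \eqref{eq:class} for $(x,w)$, $\tilde S$ and the identity, and the count for $(x,Aw)$, $S$ and $A$. Both equal the number of $x'$ with $\big(x',A(w\oplus g(x,y)\oplus g(x',y))\big)\in S$. So from now on $m=N$ and $A$ is the identity.

If $N\le\log\frac n\eps$, then $g=0$ and $b=N+1$ work. Assume that $N>\log\frac n\eps$.

\medskip
\noindent
{\em The algorithm.} If $n\le N+1$, let $B_0=x$. Otherwise, let $B_0=\Psi(x,y_0)$, where $y_0$ is a random seed and $\Psi$ is given by (III) for $k=N+1$ and $\delta=\eps/4$. In both cases $|B_0|=O(N)$. Let $\mu_0=O(N)$ be the least power of $4$ that is at least $|B_0|$ and at least $256(N+1)$, and pad $B_0$ to this length. Let
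\[
\mu_j=4^{-j}\mu_0,\qquad L_j=\mu_j/256,\qquad t=\lceil3\log\log(2N)+\log\tfrac1\eps\rceil+c_1,
\]
where the constants $c_1$ and $c_2$ (used next) are chosen below. Note that $t\log N=O(\Delta)$.

The algorithm keeps a string $p\in\bits^N$ and {\em buffers} $B_j\in\bits^{\mu_j}$ for $j\ge1$, all initially zero. The string $B_0$ never changes. The algorithm runs phases $J=0,1,2,\dots$ as long as $L_J\ge c_2t\log N$. Let $\Gamma$ and $\kappa$ be given by Lemma~\ref{lem:condenser} for $K=2^{13}$. Phase $J$ consists of two refresh steps followed by $\lceil1/\kappa\rceil$ write steps.

\begin{itemize}
\item {\em Refresh.} Draw one new seed $y$. Let $B'_{J+1}=B_{J+1}$, and for $j=J,J-1,\dots,1$ let
\[
B'_j=\big(\Phi(B_{j-1},y),\;B_{j+1},\;B'_{j+1}\big).
\]
This string has length $\mu_{j-1}/8+2\mu_{j+1}=\mu_j$. Then replace $B_1,\dots,B_J$ by $B'_1,\dots,B'_J$.
\item {\em Write.} Draw a new seed $y$, let $U=\Gamma(B_J,y)$, and replace $p$ by $p\oplus G(U)$.
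\end{itemize}

\noindent
The value of $g$ is the final $p$. There are $O(\log N)$ steps, and each uses $O(t)$ random bits, because all buffers share the seed of a refresh step. Hence the total seed length is $O(\Delta)$. The running time is polynomial.

\medskip
\noindent
{\em Exceptional events.} Let $(x,e)$ be uniform in $S$, and let $W=p\oplus e$ for the current $p$. When the seeds are fixed, $W$ and the buffers are functions on $S$, and all ambiguities refer to these functions. Let
\[
a_j=\amb(W,B_j).
\]
Our goal is to show that at the end $\amb(W)=O(\Delta)$ with probability $1-\eps$.

Since $p$ is a function of $B_0$, we have $a_0=\amb(e,B_0)$ at all times. If $B_0$ is $x$, this is $0$. Otherwise, apply (III) to each set $T=\{x:(x,e)\in S\}$. At most a $2\delta$-fraction of the pairs in $T\times\bits^d$ share their $\Psi$-value with another pair. Hence $a_0=0$, except with probability $\eps/2$.

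In each refresh step and for each $j$, we apply Lemma~\ref{lem:lossless} to $X=B_{j-1}$ and $Z=(W,B_{j+1})$. In each write step, we apply Lemma~\ref{lem:condenser} to $X=B_J$ and $Z=W$, and Lemma~\ref{lem:xor} to $W$ and $U$ for each value of the new seed. In all of these applications the earlier seeds are fixed, and $(x,e)$ is uniform in the whole of $S$; we do not condition on the success of earlier steps. There are $O(\log^2N)$ applications, and each fails with probability $O(2^{-t}\log N)$. For large $c_1$ the total is at most $\eps/2$.

From now on we consider an outcome in which $a_0=0$ and no application fails. Let $\sigma=O(t)$ bound the additive terms in Lemmas~\ref{lem:condenser} and~\ref{lem:lossless}, and let $\sigma'=O(t+\log N)$ bound the one in Lemma~\ref{lem:xor}. In phase $J$, the length $\lambda$ of $U$ satisfies $\kappa\mu_J\le\lambda\le2\mu_J/K=L_J/16$. We choose $c_2$ so large that in every executed phase the lemmas apply and
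\begin{equation}\label{eq:small}
2J\sigma\le L_J/64,\qquad 2\sigma+\sigma'\le\lambda/10 .
\end{equation}

\noindent
{\em The invariant.} We show by induction that at the start of phase $J$ we have $\amb(W)\le L_J$ and, with $\theta=1$,
\begin{equation}\label{eq:invariant}
a_j\;\le\;\theta\cdot16^{\,j-J}L_J+2j\sigma\qquad\text{for }0\le j\le J.
\end{equation}
For $J=0$ this holds because $\amb(W)\le N+1\le L_0$ and $a_0=0$.

\medskip
\noindent
{\em A refresh step divides $\theta$ by $8$.} Assume \eqref{eq:invariant} with $\theta\in\{1,\frac18\}$. The inequality also holds for $j=J+1$, because $a_{J+1}\le\amb(W)\le L_J$. Let $1\le j\le J$ and $Z=(W,B_{j+1})$. By~\eqref{eq:amb},
\[
a_{j+1}-a_{j-1}\;\le\;\imath(B_{j-1}|Z)\;\le\;\amb(W)\;\le\;\mu_{j-1}/256 .
\]
The new buffer $B'_j$ contains both $B_{j+1}$ and $\Phi(B_{j-1},y)$. By Lemma~\ref{lem:lossless}, the new value of $a_j$ is at most
\begin{align*}
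a_{j+1}-\imath(\Phi(B_{j-1},y)|Z)
&\le\tfrac{255}{256}\,a_{j-1}+\tfrac1{256}\,a_{j+1}+\sigma\\
&\le\left(\tfrac1{16}+\tfrac{16}{256}\right)\theta\,16^{\,j-J}L_J+2\left(j-1+\tfrac2{256}\right)\sigma+\sigma\\
&\le\tfrac\theta8\,16^{\,j-J}L_J+2j\sigma .
\end{align*}
After two refresh steps, \eqref{eq:invariant} holds with $\theta=\frac1{64}$. In particular, $a_J\le L_J/32$ by~\eqref{eq:small}.

\medskip
\noindent
{\em The write steps bring $\amb(W)$ down to $L_J/4$.} After the refresh steps, $B_J$ is a suffix of each of $B_1,\dots,B_J$. A write step therefore changes $W$ by a function of any one of these buffers, and leaves $a_0,\dots,a_J$ unchanged. Let $W'$ be the value of $W$ after such a step.

Suppose that $\amb(W)\ge L_J/8$. Then $\imath(B_J|W)=\amb(W)-a_J\ge L_J/16=2^{-12}\mu_J$, and thus $K\kappa\,\imath(B_J|W)\ge2\kappa\mu_J\ge\lambda$. Lemma~\ref{lem:condenser} gives $\imath(U|W)\ge0.8\lambda-\sigma$. By Lemma~\ref{lem:xor} and~\eqref{eq:small},
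\[
\amb(W')\le\max\{1.1\lambda,\;\amb(W)-\lambda/2\}.
\]
If instead $\amb(W)<L_J/8$, then Lemma~\ref{lem:xor} gives $\amb(W')\le L_J/8+1.1\lambda$. Since $\lambda\le L_J/16$, in both cases
\[
\amb(W')\le\max\{L_J/4,\;\amb(W)-\lambda/2\}.
\]
We have $\lceil1/\kappa\rceil\lambda/2\ge\mu_J/2\ge L_J$, so at the end of the phase $\amb(W)\le L_J/4=L_{J+1}$.

\medskip
Because $\frac1{64}16^{\,j-J}L_J=16^{\,j-(J+1)}L_{J+1}$, inequality \eqref{eq:invariant} for phase $J+1$ now holds with $\theta=1$ for all $j\le J$. It holds for $j=J+1$ because $a_{J+1}\le\amb(W)$. This completes the induction. When the algorithm stops, $\amb(W)<c_2t\log N$, and the theorem holds with $b=c_2t\lceil\log N\rceil$. \qed

\medskip
This finishes the proof of Theorem~\ref{th:main}. The construction also gives the extractors announced above. Recall that a function of a source and a uniform seed is a {\em $(k,\eps)$-extractor} if its value is within statistical distance $\eps$ of uniform for every source of min-entropy at least $k$.

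\begin{corollary}\label{cor:extractor}
For $n\ge2$ there is a polynomial time computable $F\colon\bits^n\times\bits^d\to\bits^n$ with $d=O(\log n\cdot\log\frac{\log n}\eps)$ such that $AF$ is a $(k,\eps)$-extractor for every $k\le n$ and every $k\times n$ matrix $A$ of rank $k$.
\end{corollary}

\begin{proof}
Let $g=g_{n,n,\eps/2}$ and $F(x,(y,u))=g(x,y)\oplus G(u)$, where $|u|=2\lceil\frac b2+\log\frac n\eps\rceil$. Every nontrivial parity of $AG(u)$ has bias at most $\eps2^{-b/2}$. By convexity, it suffices to consider $X$ uniform in a set $T$ of size $2^k$. For a fixed $y$, let $P_y$ be the distribution of $Ag(X,y)$ restricted to the values of probability at most $2^{b-k}$. By Theorem~\ref{th:mixing} for $S=T\times\{0^k\}$, the omitted mass is at most $\eps/2$ on average over $y$. By Parseval's identity, the convolution of $P_y$ with the distribution of $AG(u)$ has $\ell_1$-distance at most $2^{k/2}\cdot\eps2^{-b/2}\cdot\|P_y\|_2\le\eps$ from the uniform measure of the same mass. So the statistical distance from uniform is at most $\eps/2+\eps/2$.
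\end{proof}

\section{Slepian-Wolf coding}\label{sec:SW}

Now $\ell$ senders hold $n$-bit strings $x_1,\dots,x_\ell$. For $I\subseteq[\ell]=\{1,\dots,\ell\}$, let $x_I=(x_i)_{i\in I}$. In~\cite{Zim17}, \cite[Theorem~8]{Bau18} and~\cite[Theorem~1.5]{BZ23}, sender $i$ is told a length $k_i$ and has a noiseless channel of her own, and decompression succeeds if
\begin{equation}\label{eq:classical}
\C(x_I\,|\,x_{[\ell]\setminus I},z)\le\sum_{i\in I}k_i\qquad\text{for all nonempty }I\subseteq[\ell].
\end{equation}
The best of these results has overhead $O(\log n\cdot\log\frac{\ell n}\eps)$ per sender when $k_i\le n$.

Our senders are told no lengths, and their bodies $p_1,\dots,p_\ell$ may be mixed on the way. The receiver gets the headers and
\[
v=A_1p_1\oplus\dots\oplus A_\ell p_\ell\oplus e,
\]
where $\mathbf A=(A_1,\dots,A_\ell)$ is any tuple of matrices over $\F_2$ with $N$ columns and a common number of rows. Let $V_I$ be the span of the columns of the matrices $A_i$ with $i\in I$. In a condition, a coset of $V_I$ is represented by its lexicographically first element.

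\begin{theorem}\label{th:SW}
There are a deterministic decompressor and a probabilistic compressor with the following properties. On input $\eps,\ell,N$ and an $n$-bit string, the compressor outputs, in time polynomial in $n$, $N$ and $\log\frac\ell\eps$, a body of $N$ bits and a header of $O(\log n+\log N\cdot\log\frac{\ell\log N}\eps)$ bits. Suppose that $x=(x_1,\dots,x_\ell)$, $\mathbf A$, $e$ and $z$ satisfy
\begin{equation}\label{eq:cut}
\C\big(x_I,e\;\big|\;x_{[\ell]\setminus I},\;e+V_I,\;\mathbf A,\;z\big)\;\le\;\dim V_I\qquad\text{for all nonempty }I\subseteq[\ell].
\end{equation}
If the strings are compressed with independent random bits, then with probability $1-\eps$ the decompressor computes $x$ from the headers, $v$, $\mathbf A$ and $z$. For $e=0$, the conditions $\C(x_I|x_{[\ell]\setminus I},z)\le\dim V_I$ are also sufficient.
\end{theorem}

\noindent
If $v$ consists of any $k_i$ bits of each $p_i$, the last conditions are exactly~\eqref{eq:classical}. For a linear network they are the analogue, for individual strings, of the cut conditions that Ho et al.~\cite{Ho06} obtained for memoryless sources.

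The conditions \eqref{eq:cut} are necessary up to a term proportional to the total length of the headers. Indeed, each body is computed from its string and its header. So the headers and the condition in \eqref{eq:cut} determine $v$ modulo $V_I$. Another $\dim V_I$ bits determine $v$, and if decompression succeeds, they determine $x$ and $e$.

The proof is a hybrid argument. We start with truly random codes, as in the classical proof by random binning, and replace them by the real ones, one sender at a time.

\begin{proof}[Proof of Theorem~\ref{th:SW}]
To cover the last claim, we allow a suitable constant $c_0$ to be added to the right-hand side of~\eqref{eq:cut}. Let $\delta$ be the largest power of $2$ with $\delta\le\frac\eps{4\ell}$, and let $r=\log\frac1\delta+c_0+2$. Each sender runs the compressor from the proof of Theorem~\ref{th:main} with error $\delta$ and slack $r+c_3$, where the constant $c_3$ is chosen below. The headers $h_i$ have the stated length.

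Let $R$ be a table of independent uniformly random functions $R_i\colon\bits^n\to\bits^N$ and $R'_i\colon\bits^n\to\bits^r$ for $i\in[\ell]$. In {\em experiment $j$}, where $0\le j\le\ell$, the senders $i\le j$ send their real header $h_i$ and body $p_i$. The senders $i>j$ send the header $R'_i(x_i)$ and the body $R_i(x_i)$. Let $v_j$ be the received string. {\em View $j$} consists of $j$, the $\ell$ headers of this experiment, $v_j$, $R$, $\mathbf A$ and $z$. We define one recursive algorithm $\alg D'$ and show that it computes $x$ from view $j$, except with probability $(\ell+j)\delta$.

\medskip
{\em View $0$.} Algorithm $\alg D'$ enumerates the pairs $(x',e')$ that satisfy \eqref{eq:cut} with the added constant $c_0$. It outputs $x'$ for the first pair that would produce the given view. Consider pairs for which $x'$ differs from $x$ exactly on a nonempty set $I$. Such a pair can produce the view only if $e'\in e+V_I$, and fewer than $2^{\dim V_I+c_0+1}$ of the enumerated pairs have both properties. For each of them, the vector $\bigoplus_{i\in I}A_i(R_i(x_i)\oplus R_i(x'_i))$ is uniform in $V_I$, so the pair produces the view with probability $2^{-\dim V_I-r|I|}$. The error probability is therefore at most
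\[
2^{c_0+1}\sum_{I\ne\emptyset}2^{-r|I|}\;=\;2^{c_0+1}\big((1+2^{-r})^\ell-1\big)\;\le\;2^{c_0+2}\,\ell\,2^{-r}\;=\;\ell\delta .
\]

{\em View $j\ge1$.} Let $m$ be the rank of $A_j$, let $\Pi$ select the lexicographically first set of $m$ independent rows of $A_j$, and let $A=\Pi A_j$. Note that $\Pi$ is injective on every coset of $V_{\{j\}}$. Let
\[
w\;=\;v_j\oplus A_jp_j\;=\;v_{j-1}\oplus A_jR_j(x_j).
\]
Let $z_j$ consist of $j$, the headers of the senders other than $j$, $R$, $\mathbf A$, $z$, and the coset $w+V_{\{j\}}$. This coset contains both $v_j$ and $v_{j-1}$. In particular, $z_j$ can be computed from view $j$.

Algorithm $\alg D'$ runs $\alg D(h_j,\Pi v_j,A,z_j)$, where $\alg D$ is the decompressor of Theorem~\ref{th:main}, and takes the result to be $x_j$. From this it computes $p_j$, $w$ and view $j-1$, and continues recursively.

Fix $R$ and the random bits of the senders other than $j$. This fixes $w$, $z_j$ and view $j-1$. Assume that $\alg D'$ succeeds on view $j-1$. Given $z_j$, the $m+r$ bits $\Pi v_{j-1}$ and $R'_j(x_j)$ determine view $j-1$. From this view we can compute $x$, and then $w$. Hence
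\[
\C(x_j,\Pi w\,|\,A,z_j)\;\le\;m+r+c_3
\]
for a constant $c_3$ determined by the algorithm $\alg D'$. This choice is not circular, because $\alg D'$ does not depend on the slack. Since $\Pi v_j=Ap_j\oplus\Pi w$, condition \eqref{eq:slack} holds with noise $\Pi w$ and side information $z_j$. So $\alg D$ returns $x_j$ with probability $1-\delta$ over the random bits of sender $j$, and in that case $\alg D'$ succeeds on view $j$. Thus each step adds at most $\delta$ to the error probability.

\medskip
{\em Removing the table.} View $\ell$ consists of the real data of the receiver and the independent table $R$, whose format can be read from the headers. Algorithm $\alg D'$ fails on it with probability at most $2\ell\delta\le\eps/2$. By Markov's inequality, with probability $1-\eps$ over the random bits of the senders, $\alg D'$ outputs $x$ for more than half of all tables. The decompressor runs $\alg D'$ on all tables in parallel, and outputs a tuple as soon as more than half of the runs have returned it.
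\end{proof}

\end{document}
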